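\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\T{\mathcal T}
\newcommand\U{\mathcal U}
\newcommand\M{\mathbf M}
\newcommand\N{\mathbf N}
\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\newcommand\LK{\mathsf{LK}}
\newcommand\cut{\mathsf{cut}}
\newcommand\lit{\mathsf{lit}}
\newcommand\col{\mathsf{col}}
\newcommand\Sat{\mathsf{Sat}}

\begin{document}
\title{Encoding theories in a sequent calculus with procedure calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cut is not always admissible in the focused calculus $\LK(\T)$ of~\cite{FL12}.
We ask when this can be repaired by an encoding, which keeps the terms and
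replaces the predicates with quantifier-free formulae over another procedure.
If it can, then every quantifier-free formula of finite VC-dimension is, in each
model, a Boolean combination of relations $f(\bar x)=g(\bar y)$.
We answer the question completely for $\Z$ and $\Q$ with addition, subtraction,
constants, and any predicates whose translates have finite VC-dimension: a repair
exists exactly when every predicate is a Boolean combination of linear equations.
This classification is unchanged if any fixed number of simultaneous foci is allowed.
\end{abstract}

\tableofcontents

\section{The sequent calculus $\LK(\T)$ and its encodings}

Farooque and Lengrand~\cite{FL12} obtain $\LK(\T)$ from
$\mathsf{LKF}$~\cite{LM09} by letting a procedure $\T$ close branches. The
procedure sees only literals, and what counts as a positive literal depends on
the vocabulary in which a theory is presented. This suggests our question:
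\emph{which theories have some presentation for which cut is admissible?}

Signatures are countable, and equality, when present, is an ordinary predicate.
A negative predicate symbol can be traded for a positive symbol naming its
complement, so we take the positive literals to be the atoms $p,q,\dots$.
Changes of polarity will be special cases of encodings.

\begin{definition}[Procedures and models]
A \emph{procedure} is a predicate $\T$ on finite sets of literals that satisfies
the assumptions of~\cite{FL12}:
\begin{description}
\item[Weakening] $\T(S)$ implies $\T(S,S')$;
\item[Instantiation] $\T(S)$ implies $\T(\{t/x\}S)$;
\item[Consistency] $\T(S,p)$ and $\T(S,p^\perp)$ together imply $\T(S)$.
\end{description}
A \emph{model} of $\T$ is a structure in which no $S$ with $\T(S)$ is satisfiable.
Satisfiability, validity and entailment $\models$ \emph{modulo $\T$} refer to
these models, with arbitrary assignments of the variables.

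For a structure $\M$, the procedure $\T_\M$ holds of the sets that are
unsatisfiable in $\M$. Its models are those of the universal theory of $\M$.
\end{definition}

We do not require procedures to be computable, so our negative results cover
arbitrary oracles.

\begin{definition}[$\LK(\T)$]
Formulae $A,B$ are positive or negative:
\[
P::=p\mid A\wedge^+B\mid A\vee^+B\mid\exists xA
\qquad\quad
N::=p^\perp\mid A\wedge^-B\mid A\vee^-B\mid\forall xA .
\]
Negation $A^\perp$ follows the De Morgan laws and reverses polarities. A context
$\Gamma$ consists of negative formulae and atoms, and $\lit(\Gamma)$ is the set of
its literals. The rules are in Figure~\ref{fig}. They are sound modulo $\T$, reading
$\Gamma$ conjunctively and $\Delta$ disjunctively. We consider two of the cuts
of~\cite{FL12}, where $l$ is a literal:
\[
\frac{\Gamma\vdash A,\Delta\qquad\Gamma\vdash A^\perp,\Delta}{\Gamma\vdash\Delta}\ \cut_7
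\qquad\qquad
\frac{\Gamma,l\vdash\Delta\qquad\Gamma,l^\perp\vdash\Delta}{\Gamma\vdash\Delta}\ \cut_8
\]
\end{definition}

\begin{figure}[ht]
\begin{gather*}
\textsf{Synchronous rules}\\
\frac{\Gamma\vdash[A]\quad\Gamma\vdash[B]}{\Gamma\vdash[A\wedge^+B]}\qquad
\frac{\Gamma\vdash[A_i]}{\Gamma\vdash[A_1\vee^+A_2]}\qquad
\frac{\Gamma\vdash[\{t/x\}A]}{\Gamma\vdash[\exists xA]}\\[4pt]
\frac{}{\Gamma,p\vdash[p]}\qquad
\frac{\T(\lit(\Gamma),p^\perp)}{\Gamma\vdash[p]}\qquad
\frac{\Gamma\vdash N}{\Gamma\vdash[N]}\\[6pt]
\textsf{Asynchronous rules}\\
\frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}{\Gamma\vdash A\wedge^-B,\Delta}\qquad
\frac{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\vee^-B,\Delta}\\[4pt]
\frac{\Gamma\vdash A,\Delta}{\Gamma\vdash\forall xA,\Delta}\ x\notin\mathsf{FV}(\Gamma,\Delta)\qquad
\frac{\Gamma,A^\perp\vdash\Delta}{\Gamma\vdash A,\Delta}\ A\text{ positive or a literal}\\[6pt]
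\textsf{Structural rules}\\
\frac{\Gamma,P^\perp\vdash[P]}{\Gamma,P^\perp\vdash}\qquad
\frac{\T(\lit(\Gamma))}{\Gamma\vdash}
\end{gather*}
\caption{The rules of $\LK(\T)$}\label{fig}
\end{figure}

\begin{definition}[Encodings]
Let $\U$ be a procedure whose signature contains the function symbols of $\T$.
Assign to each predicate symbol $R$ of $\T$ a quantifier-free formula
$R^*(\bar x)$ of $\U$, whose variables are among the arguments $\bar x$ of $R$.
Write $\varphi^*$ for the result of replacing each $R(\bar t)$ in $\varphi$ by
$R^*(\bar t)$. This is an \emph{encoding} of $\T$ in $\U$ if, for every finite set
$S$ of literals, $S$ is satisfiable modulo $\T$ exactly when $S^*$ is satisfiable
modulo $\U$.

We call $\T$ \emph{focusable} if it has an encoding in some $\U$ such that $\cut_7$
is admissible in $\LK(\U)$. A structure $\M$ is focusable if $\T_\M$ is.
\end{definition}

The symbols of $\U$ need not be definable from those of $\T$, and need not respect
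the equality of $\T$. Encodings compose, so a structure remains focusable if we
add quantifier-free definable predicates or forget symbols.

\begin{lemma}[Calls]\label{calls}
If a finite set $S$ of literals has no complementary pair and is unsatisfiable
modulo $\T$, then $\T(S)$. Hence $\Gamma\vdash{}$ is provable whenever
$\lit(\Gamma)$ is unsatisfiable.
\end{lemma}
\begin{proof}
Suppose that $\T(S)$ fails. By Consistency we can decide the remaining atoms one
at a time, and by Weakening no finite subset of the resulting set $V$ satisfies
$\T$. Consider the structure on the set of terms whose true literals are those of
$V$. If $S'$ is satisfiable there, then an instance of $S'$ lies in $V$, so
$\T(S')$ fails by Instantiation. This structure is therefore a model of $\T$
satisfying $S$. For the last claim, either call the procedure or, if
$p,p^\perp\in\Gamma$, focus on $p$.
\end{proof}

\begin{lemma}[Decoding]\label{decode}
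Fix an encoding of $\T$ in $\U$.
\begin{enumerate}
\item If $\N$ is a model of $\U$, then interpreting each $R$ by $R^*$ gives a model
$\N^*$ of $\T$.
\item If $\M$ is a model of $\T$, there are a model $\N$ of $\U$ and a map
$\iota:\M\to\N$ such that
$\M\models\varphi(\bar a)\iff\N\models\varphi^*(\iota\bar a)$ for all
quantifier-free $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\T(S)$, then $S^*$ is unsatisfiable in $\N$.
(2) Name each element of $\M$ by a new constant, and translate all closed literals
true in $\M$. Every finite subset of the result is satisfiable modulo $\U$, so
compactness gives $\N$.
\end{proof}

\section{Admissibility of cut}

This preliminary section turns our question into one about products of models.
It uses a Hintikka construction and McKinsey's argument for Horn
classes~\cite{McK43}.

\begin{definition}[Convexity]
A procedure is \emph{convex} if, for every finite set $E$ of atoms and all
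$n\ge1$, $E\models p_1\vee\dots\vee p_n$ implies $E\models p_i$ for some $i$.
\end{definition}

\begin{lemma}[Cuts and convexity]\label{convex}
The following are equivalent: \textup{(a)} $\cut_7$ is admissible in $\LK(\U)$;
\textup{(b)} $\cut_8$ is admissible in $\LK(\U)$; \textup{(c)} $\U$ is convex;
\textup{(d)} $\LK(\U)$ proves every valid unfocused sequent.
\end{lemma}
\begin{proof}
Soundness gives (d)$\Rightarrow$(a), and the last asynchronous rule gives
(a)$\Rightarrow$(b).

(b)$\Rightarrow$(c). Let $E\models p_1\vee\dots\vee p_n$, and let $\Gamma$ consist
of $E$ and the formulae $(p_i\wedge^+p_i)^\perp$. The sequent
$\Gamma,p_1^\perp,\dots,p_n^\perp\vdash{}$ is provable by Lemma~\ref{calls}. Each
$\Gamma,p_1^\perp,\dots,p_{i-1}^\perp,p_i\vdash{}$ is provable by focusing on
$p_i\wedge^+p_i$. So $n$ cuts show that $\Gamma\vdash{}$ is provable. Its proof ends
either with the call $\U(E)$, or with a focus on some $p_i\wedge^+p_i$, which
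requires $p_i\in E$ or $\U(E,p_i^\perp)$. In each case $E$ entails some $p_i$.

(c)$\Rightarrow$(d). Say that a set $X$ of formulae \emph{refutes}
\begin{itemize}
\item a positive formula or literal $A$, if $A^\perp\in X$;
\item $A\wedge^-B$, if it refutes $A$ or $B$; and $A\vee^-B$, if it refutes both;
\item $\forall xA$, if it refutes $\{y/x\}A$ for some variable $y$.
\end{itemize}
Let $\Gamma\vdash\Delta$ be unprovable. Applying asynchronous rules upwards, and
always following an unprovable premiss, we reach an unprovable $\Gamma_0\vdash{}$
where $\Gamma_0\supseteq\Gamma$ refutes every member of $\Delta$. Enumerate the
negative formulae as $N_0,N_1,\dots$. If $\Gamma_i\vdash N_i$ is provable, put
$\Gamma_{i+1}=\Gamma_i$. Otherwise obtain in the same way an unprovable
$\Gamma_{i+1}\vdash{}$ where $\Gamma_{i+1}\supseteq\Gamma_i$ refutes $N_i$. Let
$X=\bigcup_i\Gamma_i$. Weakening of contexts is admissible, by induction on
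derivations. So for each negative $N$, either $X$ refutes $N$, or
$\Gamma_i\vdash N$ is provable for all large $i$.

Every finite set of atoms of $X$ is satisfiable, by Lemma~\ref{calls}. Let
$\mathbf H$ be the structure on the set of terms in which an atom is true when
such a finite set entails it. We check that $\mathbf H$ is a model of $\U$.
Otherwise, by Instantiation, some $S$ with $\U(S)$ is true in $\mathbf H$. Choose a
finite set $E$ of atoms of $X$ that entails the positive members of $S$, and let
$q_1^\perp,\dots,q_n^\perp$ be the negative members. As $E$ is satisfiable and $S$
is not, $n\ge1$ and $E\models q_1\vee\dots\vee q_n$. By convexity some $q_j$ is true
in $\mathbf H$, a contradiction.

We prove by induction on the number of connectives and quantifiers of $A$:
\begin{enumerate}
\item[(i)] if $X$ refutes $A$, then $A$ is false in $\mathbf H$;
\item[(ii)] if $A$ is true in $\mathbf H$, then $\Gamma_i\vdash[A]$ is provable for
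all large $i$.
\end{enumerate}
Let $A$ be positive. For an atom, (ii) follows from Lemma~\ref{calls} and the two
rules for $[p]$. Otherwise it follows from the induction hypothesis. Then (i)
follows from (ii), since a true $A$ with $A^\perp\in X$ would make some
$\Gamma_i\vdash{}$ provable. Let $A$ be negative. Then (i) follows from the
definition of $\mathbf H$ or from the induction hypothesis. So a true $A$ is not
refuted, and $\Gamma_i\vdash A$ is provable for large $i$, which gives (ii).

By (i), $\mathbf H$ satisfies $\Gamma$ and falsifies every member of $\Delta$.
\end{proof}

\begin{remark}
In~\cite{FL12}, $\cut_7$ and $\cut_8$ are stated to be admissible for every
procedure. This fails for $\T_{(\Z,\le)}$, because of the clause
$x\le y\vee y\le x$. The last reduction of $\cut_5$ there omits the case where the
cut-formula is a negative literal used by the call. We use none of the cut
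theorems of that paper.
\end{remark}

In a product of structures, functions act coordinatewise, and an atom holds when
it holds in every coordinate.

\begin{lemma}[Products]\label{products}
The models of a convex procedure $\U$ are closed under binary products.
\end{lemma}
\begin{proof}
Suppose that $\U(S)$, and that an assignment in a product of two models satisfies
$S$. The set $E$ of positive members of $S$ holds in both coordinates. So $S$ has
negative members, and by convexity $E\models q$ for some $q^\perp\in S$. Then $q$
holds in the product, a contradiction.
\end{proof}

\section{Formulae that can be encoded}

\begin{definition}[Colours]
Fix an encoding in $\U$ and a quantifier-free formula $\varphi$. For a tuple $c$ in
a model of $\U$, its \emph{colour} $\col(c)$ is the set of atoms of $\varphi^*$ that
are true at $c$.
\end{definition}

There are finitely many colours, and the colour of a tuple determines the truth
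value of $\varphi^*$. In a product, the colour of a tuple is the intersection of the
colours of its coordinates. If $\U$ is convex, then every finite product of its
models decodes to a model of $\T$, by Lemmas~\ref{decode} and~\ref{products}.

The first application shows that binary numbering is, up to a factor of two in the
number of atoms, the best encoding of a finite order. The proof is a symmetry
argument of the kind familiar from Arrow's theorem~\cite{Arr51}.

\begin{theorem}[Orders]\label{orders}
Let $\varphi(\bar x,\bar y)$ be quantifier-free and define a total preorder in every
model of $\T$. Suppose that $\T$ is encoded in $\U$, that $\cut_7$ is admissible in
$\LK(\U)$, and that $\varphi^*$ has $k$ distinct atoms. Then the preorder has at most
$2^k$ classes in every model of $\T$.

Conversely, the linear order with $n\ge2$ elements has such an encoding with
$k=2\lceil\log_2n\rceil$.
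\end{theorem}
\begin{proof}
Write $\sim$ for the equivalence of the preorder, and let $\N$ be a model of $\U$.
By Lemma~\ref{decode}(2), it suffices to show that $\col(a,a)=\col(b,b)$ implies
$a\sim b$. Call this common colour $u$.

For $I\subseteq\{1,2,3\}$, let $w_I$ be the tuple of $\N^3$ with $b$ in the
coordinates in $I$ and $a$ in the others. If neither of $I,J$ contains the other,
then $\col(w_I,w_J)=\col(w_J,w_I)$: both are $\col(a,b)\cap\col(b,a)$, intersected
with $u$ if $I$ and $J$ agree on some coordinate. By totality, $w_I\sim w_J$. Hence
$w_{\{1\}}\sim w_{\{3\}}\sim w_{\{1,2\}}$.

The consecutive pairs in the sequence
$w_\emptyset,w_{\{1\}},w_{\{1,2\}},w_{\{1,2,3\}}$ all have colour $u\cap\col(a,b)$,
and the reversed pairs all have colour $u\cap\col(b,a)$. The middle pair is
equivalent, so all three are, and $w_\emptyset\sim w_{\{1,2,3\}}$. This last pair and
its reverse have colours $\col(a,b)$ and $\col(b,a)$. Thus $a\sim b$.

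For the converse, take $\lceil\log_2n\rceil$ unary predicates, and let $\U$ hold of
the sets that contain a complementary pair. It is convex, since $E$ entails a
disjunction of atoms only if one of them is in $E$. Let $v(x)$ be the number whose
binary digits are the values of these predicates at $x$, capped at $n-1$. Translate
$x\le y$ by a formula expressing $v(x)\le v(y)$.
\end{proof}

\begin{definition}[VC-dimension and equality tests]
A formula $\varphi(\bar x;\bar y)$ has \emph{finite VC-dimension} modulo $\T$ if, for
some $n$, no model of $\T$ contains tuples $a_i$ ($1\le i\le n$) and $b_J$
($J\subseteq\{1,\dots,n\}$) with $\varphi(a_i,b_J)\iff i\in J$.

An \emph{equality test} is a relation $f(\bar x)=g(\bar y)$, where $f$ and $g$ are
arbitrary maps into a common set.
\end{definition}

The next theorem assumes nothing about the atoms of $\varphi^*$, which may all have
infinite VC-dimension.

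\begin{theorem}[Dichotomy]\label{dichotomy}
Let $\T$ be focusable, and let $\varphi(\bar x;\bar y)$ be quantifier-free and of
finite VC-dimension modulo $\T$. Then there is $m$ such that, in every model of $\T$,
$\varphi$ defines a Boolean combination of at most $m$ equality tests. One can take
$m=2^k$, where $k$ is the number of atoms of $\varphi^*$ in an encoding witnessing
focusability.
\end{theorem}
\begin{proof}
Let the encoding be in the convex procedure $\U$. For a set $\lambda$ of atoms of
$\varphi^*$, write $\varphi[\lambda]$ for the truth value of $\varphi^*$ when exactly
these atoms hold. Call $\lambda$ \emph{realised} if it is the colour of a pair in
some model of $\U$. Call it \emph{rectangular} if, in all models of $\U$,
\[
\lambda\subseteq\col(a,b)\cap\col(a',b)\cap\col(a,b')
\quad\text{implies}\quad\lambda\subseteq\col(a',b').
\]

\emph{Claim.} If $\lambda$ is realised and not rectangular, then there is a realised
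$\lambda'\subsetneq\lambda$ that contains every rectangular subset of $\lambda$ and
satisfies $\varphi[\lambda']=\varphi[\lambda]$.

Let $a,a',b,b'$ in $\N$ witness that $\lambda$ is not rectangular, and put
$\lambda'=\lambda\cap\col(a',b')$. This is a proper subset of $\lambda$, and it
contains every rectangular subset of $\lambda$. Let $(c,d)$ have colour $\lambda$ in
a model $\N_0$. For any $n\ge1$, define tuples in $\N_0\times\N^n$, with coordinates
numbered $0,\dots,n$:
\begin{itemize}
\item $a_i$ has $c$ in coordinate $0$, $a'$ in coordinate $i$, and $a$ elsewhere;
\item $b_J$ has $d$ in coordinate $0$, $b'$ in the coordinates in $J$, and $b$ elsewhere.
\end{itemize}
Then $\col(a_i,b_J)$ is $\lambda'$ if $i\in J$, and $\lambda$ otherwise. In
particular $\lambda'$ is realised. If $\varphi[\lambda']\ne\varphi[\lambda]$, then,
after complementing the sets $J$ if necessary, these tuples in the models
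$(\N_0\times\N^n)^*$ show that $\varphi$ has infinite VC-dimension. This proves the
claim.

Starting from any realised $\lambda$, apply the claim until a rectangular set
$\kappa$ is reached. Then $\varphi[\kappa]=\varphi[\lambda]$, and $\kappa$ is the
greatest rectangular subset of $\lambda$. So $\varphi[\lambda]$ depends only on which
rectangular sets $\lambda$ contains. Hence, in every model of $\U$, $\varphi^*$ is a
Boolean combination of the relations $\nu\subseteq\col(\bar x,\bar y)$ with $\nu$
rectangular.

Each of these relations is an equality test. Indeed, the sets
$f(a)=\{b:\nu\subseteq\col(a,b)\}$ are pairwise equal or disjoint. Let $g(b)$ be the
one containing $b$, or a fresh value if there is none. Finally, pull these tests back
to a given model of $\T$ along the map of Lemma~\ref{decode}(2).
\end{proof}

\section{Arithmetic}

\begin{definition}[Additive structures]
An \emph{additive structure} is a countable abelian group $G$ with the function
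symbols $+$ and $-$, a constant for each element, equality, and countably many
further predicates. In this section, \emph{definable} means definable by a
quantifier-free formula. A definable $R\subseteq G^n$ is \emph{tame} if its
translates have finite VC-dimension, that is, if $R(\bar x-\bar y)$ has.
\end{definition}

We use two classical results.
\begin{description}
\item[Neumann's lemma \cite{Neu54}.] A group is not a finite union of cosets of
subgroups of infinite index.
\item[Cohen's theorem \cite{Coh60}.] If the indicator function of a subset of a
discrete abelian group is a linear combination of positive definite functions, then
the subset is a finite Boolean combination of cosets of subgroups. (This form
incorporates Bochner's theorem; see \cite[1.4.3 and 3.1.3]{Rud62}.)
\end{description}

\begin{lemma}[Cosets]\label{cosets}
In a focusable additive structure, every tame $R\subseteq G^n$ is a Boolean
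combination of cosets of definable subgroups.
\end{lemma}
\begin{proof}
Put $B=G^n$. We first obtain cosets of arbitrary subgroups, by a standard averaging
argument (compare~\cite{BF84}). An intersection of equality tests is an equality
test. So, by Theorem~\ref{dichotomy}, $1_R(x-y)$ is an integer combination of
indicators of equality tests. Each such indicator is an inner product
$\langle\delta_{f(x)},\delta_{g(y)}\rangle$ of basis vectors in an $\ell^2$ space.
Taking direct sums, we get bounded maps $u,v$ from $B$ to a complex Hilbert space
with $1_R(x-y)=\langle u(x),v(y)\rangle$.

The abelian group $B$ has a translation-invariant mean. For bounded maps $w,w'$, let
$[w,w']$ be the mean of $y\mapsto\langle w(y),w'(y)\rangle$. This form is Hermitian,
positive semidefinite, and preserved by the translations $(\tau_xw)(y)=w(x+y)$. So
each function $x\mapsto[\tau_xw,w]$ is positive definite. By the polarisation
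identity, $1_R(x)=[\tau_xu,v]$ is a linear combination of four of them. Cohen's
theorem now shows that $1_R$ is an integer combination of indicators of cosets.

It remains to make the subgroups definable. This is a variant of a lemma of Cohen
(see \cite[Chapter~4]{Rud62}), and we prove it directly. Call $F:B\to\Z$ definable if
it has finite range and definable level sets. Suppose that a definable $F$ is a sum
$F_1+\dots+F_r$, where $F_i$ is constant on the cosets of a subgroup $H_i$ and
vanishes on all but finitely many of them. We show, by induction on the least such
$r$, that $F$ is an integer combination of indicators of cosets of definable
subgroups. The case $r=0$ is trivial.

Write $H\preceq H'$ if $H\cap H'$ has finite index in $H$; this is a preorder. If
$H_i\preceq H_j\preceq H_i$ with $i\ne j$, we could merge $F_i$ and $F_j$ using
$H_i\cap H_j$, against the minimality of $r$. So, taking $H_1$ maximal, we may assume
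that $H_1\cap H_i$ has infinite index in $H_1$ for all $i>1$.

Let $s$ be the total number of cosets supporting $F_2,\dots,F_r$. By Neumann's lemma
we can choose successively $h_1,\dots,h_{2s+1}\in H_1$ that are pairwise incongruent
modulo each $H_i$ with $i>1$. For any $x$, each of the $s$ cosets contains $x+h_j$ for
at most one $j$. So $F(x+h_j)=F_1(x)$ for a majority of the indices $j$, and $F_1$ is
definable.

Let $c_1,\dots,c_e$ represent the $H_1$-cosets on which $F_1\ne0$. The set
\[
K=\{g\in B: F_1(c_j+g)=F_1(c_j)\text{ for }1\le j\le e\}
\]
is definable. Translation by $g\in K$ maps these $e$ cosets injectively into
themselves, hence permutes them, and so preserves $F_1$. Thus $K$ is the stabiliser
of $F_1$, a subgroup containing $H_1$, and $F_1$ is an integer combination of
indicators of $K$-cosets. The induction hypothesis applies to $F-F_1$.

Taking $F=1_R$ proves the lemma.
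\end{proof}

Congruences are equality tests, so Theorem~\ref{dichotomy} does not exclude them.
They meet a second obstruction, which uses the terms and needs no tameness.

\begin{theorem}[Torsion]\label{torsion}
Let $H$ be a definable subgroup of $G^n$ in a focusable additive structure $\M$.
Suppose that, for each $r\ge1$, the equation $rx=0$ has a finite number $b_r$ of
solutions in $G^n/H$. Then $G^n/H$ is torsion-free.
\end{theorem}
\begin{proof}
Suppose that $g\notin H$ and $mg\in H$, with $m\ge2$. Encode $\T_\M$ in a convex
$\U$ and fix a model $\N$ of $\U$. Colour $n$-tuples using the formula that defines
$H$, and let $C$ bound the number of colours. We identify tuples of closed terms with
their values in $\N$, and bracket all sums to the left.

For each $q\ge1$, the structure $(\N^q)^*$ satisfies the universal theory of $\M$.
So on its $n$-tuples, the relation $u\equiv v$ defined by $H(u-v)$ is a congruence for
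addition. The quotient is an abelian group in which $rx=0$ has at most $b_r$
solutions, and $H(u)$ holds exactly when $u\equiv0$. The constants $0$ and $g$ are
interpreted diagonally, and $mg\equiv0$. For $1\le j\le q$, let $e_j$ be the tuple of
$\N^q$ with $g$ in coordinate $j$ and $0$ in the others.

\emph{Step 1: there is $r\ge1$, independent of $q$ and $j$, with $re_j\equiv0$.}
For $0\le i\le C$, let $s_i$ be the sum of $mi$ copies of $g$ followed by $m(C-i)$
copies of $0$. All the $s_i$ satisfy $H^*$ in $\N$. Two of them, $s_i$ and $s_{i'}$
with $i<i'$, have the same colour. Put $r=m(i'-i)$. The tuple of $\N^q$ with $s_{i'}$
in coordinate $j$ and $s_i$ elsewhere also has that colour, so it satisfies $H^*$. As
addition acts coordinatewise, this tuple is the sum of $mi$ copies of $g$, then $r$
copies of $e_j$, then copies of $0$. Hence $re_j\equiv0$.

\emph{Step 2: if $q>b_r$ is a multiple of $r$, then $e_1+\dots+e_q\equiv0$.}
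By Step~1, $e_j\equiv e_{j'}$ for some $j\ne j'$. Permutations of the coordinates are
automorphisms of $\N^q$, so all the $e_j$ are congruent. Their sum is therefore
congruent to $qe_1\equiv0$.

\emph{Step 3: for every $q$, $e_1+\dots+e_q\not\equiv0$.}
For $1\le i\le qC$, let $t_i$ be the sum with $qC$ summands of which the $i$-th is $g$
and the others are $0$. No $t_i$ satisfies $H^*$ in $\N$. Some $q$ of them,
$t_{i_1},\dots,t_{i_q}$ with $i_1<\dots<i_q$, have the same colour. The tuple of
$\N^q$ with coordinates $t_{i_1},\dots,t_{i_q}$ also has that colour, so it does not
satisfy $H^*$. But it is the sum whose $i_j$-th summand is $e_j$ for each $j$, and
whose other summands are $0$.

Steps 2 and 3 contradict each other.
\end{proof}

\begin{theorem}[Classification]\label{main}
Let $\M$ be an additive structure on $G=\Z$ or $G=\Q$ whose predicates are tame.
Then $\M$ is focusable if and only if each predicate is a Boolean combination of
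equations $a_1x_1+\dots+a_nx_n=b$, with $a_i\in\Z$ and $b\in G$.
\end{theorem}
\begin{proof}
Suppose that $\M$ is focusable. Let $H$ be a definable subgroup of $G^n$, and let
$r\ge1$. Every finitely generated subgroup of $H$ is free of rank at most $n$, so
$|H/rH|\le r^n$. As $G^n$ is torsion-free, multiplication by $r$ embeds
$\{x:rx\in H\}/H$ into $H/rH$. So Theorem~\ref{torsion} applies, and $G^n/H$ is
torsion-free. This means that $H$ is the intersection of $G^n$ with the $\Q$-linear
span of $H$. Each coset of $H$ is therefore the solution set of finitely many linear
equations, and Lemma~\ref{cosets} gives the conclusion.

Conversely, the given Boolean combinations encode $\T_\M$ in $\T_{\M_0}$, where
$\M_0$ is the additive structure on $G$ with equality as its only predicate. By
Lemma~\ref{convex}, it suffices to check the well-known convexity of $\T_{\M_0}$. The
solutions of a satisfiable finite set $E$ of equations form a coset of a group $K$.
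As $G$ is torsion-free, an equation that $E$ does not entail holds on a part of this
coset that is either empty or a coset of a subgroup of infinite index in $K$. By
Neumann's lemma, finitely many such equations cannot cover the solutions of $E$.
\end{proof}

Polynomial inequalities of bounded degree have finite VC-dimension, a linear
congruence has finitely many translates, and Boolean combinations preserve finite
VC-dimension (see~\cite{Sim15}). So Theorem~\ref{main} applies to any predicates given
by Boolean combinations of polynomial inequalities. By quantifier elimination, it
also applies to any predicates that are first-order definable in Presburger
arithmetic.

\begin{corollary}\label{examples}
None of the following structures is focusable, nor is any expansion of them:
\begin{enumerate}
\item an infinite linear order;
\item the additive structure on $\Z$ with a predicate for $m\Z$, where $m\ge2$;
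\item the rings $\Z$ and $\Q$, with equality and all constants;
\item an additive structure on a non-trivial finite group.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) follows from Theorem~\ref{orders}. For (2) and (4), apply Theorem~\ref{torsion}
to $H=m\Z$ and to $H=\{0\}$. For (3), apply Theorem~\ref{main} to the predicate
$y=x^2$. It is not a Boolean combination of linear equations, because neither it nor
its complement is covered by finitely many lines.
\end{proof}

Item (1) covers difference logic and linear arithmetic with inequalities. Item (4)
covers finite fields and fixed-width bit-vector arithmetic.

\begin{remark}[Tameness is needed in Theorem~\ref{main}]
Let $R\subseteq\Z$ contain each integer independently with probability $1/2$. Almost
surely, for every finite family of distinct non-constant integer affine forms on any
$\Z^d$, and every prescribed pattern of membership of their values in $R$, some point
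realises the pattern while no form vanishes. Indeed, restrict the forms to a line on
which they remain distinct and non-constant. A sufficiently sparse sequence of points
on it gives infinitely many independent trials, and there are only countably many
requirements.

For such an $R$, the additive structure with predicate $R$ is convex. Given a
satisfiable $E$ and atoms $p_1,\dots,p_n$, parametrise the solutions of the equations
of $E$ by some $\Z^d$. Each atom becomes $\ell=0$ or $R(\ell)$ for an affine form
$\ell$. Choose a point at which none of the non-constant forms vanishes, and at which
exactly those of them required by $E$ take values in $R$. This point satisfies $E$,
and it satisfies $p_i$ only if $E\models p_i$. So the structure is focusable. But $R$
is infinite and co-infinite, so it is not a Boolean combination of linear equations.
\end{remark}

\section{Several foci}

A call made under focus sees only one goal, so one might hope to regain cut by
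focusing on several formulae at once, as in~\cite{MS07}.

\begin{definition}[$\LK_k(\U)$]
For $k\ge1$, allow focused sequents $\Gamma\vdash[\Theta]$, where $\Theta$ is a
multiset of between $1$ and $k$ formulae, read disjunctively. The rules involving a
focus change as follows.
\begin{itemize}
\item The rules for $\wedge^+$, $\vee^+$ and $\exists$ act on one member of $\Theta$
and copy the others to each premiss.
\item $\Gamma\vdash[N,\Theta']$ follows from $\Gamma\vdash N$.
\item $\Gamma\vdash[p_1,\dots,p_j,\Theta']$, with $j\ge1$, is an axiom if some $p_i$
is in $\Gamma$, or if $\U(\lit(\Gamma),p_1^\perp,\dots,p_j^\perp)$.
\item $\Gamma\vdash{}$ follows from $\Gamma\vdash[P_1,\dots,P_j]$ if $1\le j\le k$ and
every $P_i^\perp$ is in $\Gamma$.
\end{itemize}
This calculus is sound, and $\LK_1(\U)$ is $\LK(\U)$.
\end{definition}

\begin{theorem}[Boundedly many foci]\label{foci}
Let $\M$ be a structure and $k\ge1$. If $\T_\M$ has an encoding in some $\U$ such
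that $\cut_8$ is admissible in $\LK_k(\U)$, then $\M$ is focusable.
\end{theorem}
\begin{proof}
For a model $\N$ of $\U$, let $\Sat(\N)$ be the collection of finite sets of literals
satisfiable in $\N$. Let $\N_0$ be given by Lemma~\ref{decode}(2) for $\M$. By
compactness and Zorn's lemma, there is a model $\N$ of $\U$ for which $\Sat(\N)$
contains $\Sat(\N_0)$ and is maximal. The same translation encodes $\T_\M$ in $\T_\N$:
if $S$ is satisfiable in $\M$, then $S^*$ is satisfiable in $\N_0$ and hence in $\N$,
and the converse holds because $\N$ is a model of $\U$. It remains to show that
$\T_\N$ is convex.

Suppose not. Then, after removing redundant disjuncts, some $E$ entails
$p_1\vee\dots\vee p_n$ in $\N$, where $n\ge2$ and each $p_i$ is the only true disjunct
under some assignment satisfying $E$. Put $D=E\cup\{p_1^\perp,\dots,p_n^\perp\}$. By
maximality, no model $\N'$ of $\U$ has $\Sat(\N')\supseteq\Sat(\N)\cup\{D\}$. By
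compactness, finitely many members of $\Sat(\N)$ suffice for this. Renaming their
variables apart and taking their union gives $S\in\Sat(\N)$ such that $S$ and $D$ are
never both satisfiable in one model of $\U$.

Choose $r\ge2$ with $n^r>k$. Take copies $E^j,p^j_1,\dots,p^j_n$ for $1\le j\le r$,
sharing no variables with each other or with $S$. For each map
$f:\{1,\dots,r\}\to\{1,\dots,n\}$, put
\[
P_f=p^1_{f(1)}\wedge^+\dots\wedge^+p^r_{f(r)} .
\]
Let $\Gamma$ consist of $S$, all the $E^j$, and all the $P_f^\perp$. Apply $\cut_8$
upwards from $\Gamma\vdash{}$ to decide every $p^j_i$. Consider a resulting branch. If
it contains $(p^j_1)^\perp,\dots,(p^j_n)^\perp$ for some $j$, its literals are
unsatisfiable and Lemma~\ref{calls} closes it. Otherwise it contains all the atoms of
some $P_f$, and a focus on $P_f$ closes it. By admissibility, $\Gamma\vdash{}$ has a
proof in $\LK_k(\U)$.

The set $\lit(\Gamma)$ is satisfiable in $\N$, so this proof ends by focusing on at
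most $k$ formulae. Each is some $P_f$, or an atom $q$ with $q^\perp\in S$. None has a
negative subformula, so the rest of the proof stays in focus and uses only
$\lit(\Gamma)$. Hence $\lit(\Gamma)$ entails their disjunction. Choose $f$ such that
$P_f$ is not among them. Some assignment in $\N$ satisfies $\lit(\Gamma)$ and makes
$p^j_i$ true exactly when $i=f(j)$. It falsifies every formula in focus, a
contradiction.
\end{proof}

So no fixed number of foci helps for the structures that Theorem~\ref{main} and
Corollary~\ref{examples} exclude. For convex $\U$, on the other hand, $\LK_k(\U)$ is
sound and contains $\LK(\U)$, so it is complete and admits both cuts. The
classification is therefore the same for every $k$.

\section{Conclusion}

Among the tame additive structures on $\Z$ and $\Q$, only those built from linear
equations can be presented to $\LK(\T)$ with cut admissible. This concerns
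admissibility for all sequents, under encodings that keep the terms and place no
axioms in the context.

The closest work in proof theory is the sequel~\cite{FG13} to~\cite{FL12}. It observes
that the polarities of literals affect provability modulo a theory, and proves
cut-elimination and completeness results for a modified calculus in which literals
can be polarised during proof-search. Corollary~\ref{examples} shows that, for
arithmetic, no encoding could have replaced a change of rules. In deduction modulo,
the analogous problem of regaining cut by changing the presentation is studied
in~\cite{BK10}.

The closest work in model theory is that of Palyutin~\cite{Pal80}, in the form given
in~\cite[Theorem~2.10]{DFV24}. For a complete theory preserved under reduced products,
the absence of the independence property is equivalent to the rectangularity of all
h-formulae. The shattering of points in a product comes from that argument. Its
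hypothesis concerns every formula of the theory, and cannot be assumed of the target
of an encoding. The descent on colours in Theorem~\ref{dichotomy} needs it for one
Boolean combination only. The passage from equality tests to cosets has precedents in
weakly normal groups~\cite{HP87} and, through Cohen's theorem, in communication
complexity~\cite{HHH23}.

Two questions remain open here:
\begin{itemize}
\item does Theorem~\ref{main} hold on $\Z$ for predicates recognised by finite
automata in base two, which need not be tame?
\item is focusability decidable for finitely axiomatised universal theories in finite
relational signatures?
\end{itemize}

\end{document}
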